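# Robust Learning — The Limits of Uniformity

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of recursive functions is *uniformly robustly learnable* if a learner for its image under any general recursive operator can be computed from a program for that operator. It is *rich* if no recursively enumerable class of recursive functions contains it. For total consistent learners, Case, Jain, Stephan and Wiehagen obtained richness only without uniformity. We determine how much such learners must be told about the operator. Let $b$ be recursive, nondecreasing and positive, and give the learner oracle access to the $e$-th operator together with an advice number at most $b(e)$. Then some rich class is learnable by total consistent machines if and only if $b$ is unbounded. In the unbounded case the advice is computable from $e$, and $b(e)$ mind changes suffice. The construction also shows that uniform robustness, which is known to imply consistent learnability, does not imply it when data may arrive in arbitrary order. Finally, for every criterion under which the class of all $\{0,1\}$-valued recursive functions is not learnable, we construct a class that is robustly learnable with one mind change but not uniformly robustly learnable under that criterion.

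## 1 Introduction

Every recursively enumerable class of recursive functions can be learned by enumeration [Gol67], and so can its images under general recursive operators. Bārzdiņš conjectured that learnability survives all effective transformations only within such classes. The conjecture fails for learning in the limit [Ful90,JSW01]: there are *rich* classes, lying in no recursively enumerable class, all of whose images are learnable.

Case, Jain, Stephan and Wiehagen [CJSW04] asked which learning types admit rich robustly learnable classes. They also studied *uniformly* robust learning, where the learner for an image must be computed from a program for the operator. Three of their results are our starting point.

1. Total consistent learners admit rich robustly learnable classes. The learners in the proof receive finitely many target functions non-uniformly, and the uniform case is not decided there.
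2. Every uniformly robustly learnable class is consistently learnable. If the learners make at most $n$ mind changes, the class has fewer than $2^{n+1}$ members.
3. Some robustly consistently learnable class is not uniformly robustly behaviorally correctly learnable.

We show how far these results can be improved.

In Section 3 we prove that total consistent learning is uniformly robustly rich, see Theorem 12. Let $b$ be any recursive, nondecreasing, positive and unbounded function. Our learner for the $e$-th operator makes at most $b(e)$ mind changes. Moreover, it uses the operator only as an oracle, apart from one advice number $\lambda(e)\le b(e)$. The same construction separates total conforming from total consistent learning uniformly robustly. It also shows that the consistency theorem in (2) cannot be extended to data presented in arbitrary order, see Theorem 14.

Section 4 contains the matching lower bound. Suppose that finitely many oracle machines are given and that, for each operator supplied as an oracle, one of them is a total consistent learner for the image of a class. Then the class is not rich, see Theorem 19. No way of finding the successful machine is assumed, and the other machines need not be total. Thus Bārzdiņš' conjecture holds for total consistent oracle learners with bounded advice, and fails under every unbounded nondecreasing recursive bound on the advice. Totality is essential here, see Proposition 21.

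In Section 5 we strengthen both sides of (3). Robust learning with a single mind change cannot be made uniform under any criterion for which the class of all $\{0,1\}$-valued recursive functions is unlearnable, see Corollary 25. One mind change is the least possible, since robust learning without mind changes is confined to finite classes.

Robust separations of the mind change hierarchy, and of behaviorally correct learning from learning in the limit, are due to [JSW01] and [Jai99]. Earlier forms of Bārzdiņš' conjecture were proved for reliable learning [Zeu86] and hyperrobust learning [OS02]; see [JS03] for a survey. Hoyrup and Rojas [HR17] showed that, for semi-deciding properties of a computable object, a program is worth as much as an oracle together with a bound on the size of a program. Our advice model and the waiting procedure in Section 3 follow their idea. The construction there develops the separation steps of [CJSW04, Lemma 41] and uses amalgamation of programs [FW79,CS83]. Section 5 uses splitting trees as in [Spe56], and takes from [CJSW04, Theorem 75] the idea of selecting finitely many functions from each of a sequence of classes.

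## 2 Notation and Preliminaries

We follow [Rog67] and [CJSW04]. $N$ is the set of natural numbers, $\varphi$ is an acceptable programming system, and $\mathcal R$ is the class of total recursive functions. $\mathcal R_{0,1}$ is its $\{0,1\}$-valued, or *binary*, part. The pairing function $\langle\cdot,\cdot\rangle$ is strictly increasing in both arguments.

SEG and $\mathrm{SEG}_{0,1}$ are the sets of finite strings over $N$ and over $\{0,1\}$, and $\Lambda$ is the empty string. Total functions are identified with infinite strings. We write $f[n]=f(0)\cdots f(n-1)$ and $\mathrm{Zero}=0^\infty$. For strings or partial functions, $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$, and $\sigma\sim\tau$ means that they agree wherever both are defined.

**NUM** consists of the subclasses of recursively enumerable classes of recursive functions. A class $\mathcal C\subseteq\mathcal R$ is *rich* iff $\mathcal C\notin\mathbf{NUM}$.

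### 2.1 Function Identification

A machine is a partial recursive map from SEG to programs, and $\mathbf M_0,\mathbf M_1,\dots$ is a standard enumeration of the machines. The name of a criterion also denotes the collection of classes that some machine identifies under it.

**Definition 1** [Gol67,Bar74b,CS83] **M** **Ex**-*identifies* $f$ iff the sequence $\mathbf M(f[n])$ converges to a program for $f$. For $\mathbf{Ex}_k$, it may begin with a symbol "?" and may change its mind at most $k$ times after its first program. For **Bc**, almost all $\mathbf M(f[n])$ must be programs for $f$. **Confident** requires an **Ex**-learner that converges on every total function.

**Definition 2** [Bar74a,Wie78,JB81] **M** is *consistent* on $f$ iff $\mathbf M(f[n])$ is defined and $f[n]\subseteq\varphi_{\mathbf M(f[n])}$ for all $n$. It is *conforming* on $f$ iff this holds with $\sim$ in place of $\subseteq$. **Cons** is **Ex**-identification by a machine consistent on all members of the class. $\mathcal R\mathbf{Cons}$ requires in addition that the machine be total. $\mathcal R\mathbf{Conf}$ is defined like $\mathcal R\mathbf{Cons}$, with conformity in place of consistency.

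A machine that is consistent on $f$ and converges on $f$ identifies $f$.

**Definition 3** [BB75,JB81] $\mathcal C\in\mathbf{Cons}^{\mathrm{arb}}$ iff some machine does the following for each $f\in\mathcal C$. On every finite sequence of pairs from the graph of $f$, it outputs a program that is correct on these pairs. On every listing of the whole graph, it converges to a program for $f$.

### 2.2 Operators

A recursive operator is *general recursive* iff it maps total functions to total functions. By [JSW01], see [CJSW04, Proposition 13], there is an enumeration $\Theta_0,\Theta_1,\dots$ that represents every recursive operator on total functions, and in which the $\Theta_e$ are uniformly recursive monotone maps from SEG to SEG.

**Definition 4** [Ful90,JSW01] For a criterion **I**, $\mathcal C\in\mathbf{RobustI}$ iff $\Theta(\mathcal C)\in\mathbf I$ for every general recursive $\Theta$. Further, $\mathcal C\in\mathbf{UniformRobustI}$ iff there is a recursive $g$ such that $\mathbf M_{g(e)}$ **I**-identifies $\Theta_e(\mathcal C)$ whenever $\Theta_e$ is general recursive.

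A *name* is a total recursive monotone map $\theta:\mathrm{SEG}\to\mathrm{SEG}$ with $|\theta(f[n])|\to\infty$ for every total $f$. It names the general recursive operator $\Theta(f)=\bigcup_n\theta(f[n])$. In particular, a general recursive $\Theta_e$, restricted to SEG, is a name of itself. An *oracle learner* $\mathbf L^\theta$ may query $\theta$, and so may the programs it outputs.

**Definition 5** $\mathcal C$ is $\mathcal R\mathbf{Cons}$-*learnable with advice* $b$ iff there is an effective sequence $\mathbf L_0,\mathbf L_1,\dots$ of oracle learners with the following property. For every general recursive $\Theta_e$ and every name $\theta$ of it, there is an $\ell\le b(e)$ such that $\mathbf L_\ell^\theta$ $\mathcal R\mathbf{Cons}$-identifies $\Theta_e(\mathcal C)$.

### 2.3 Some Useful Propositions

**NUM** contains all finite classes and is closed under finite unions and under adding finite variants. We need one more closure property.

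**Proposition 6** *If $S$ is a $\Sigma_2$ set of programs for total functions, then $\{\varphi_i\mid i\in S\}\in\mathbf{NUM}$.*

PROOF. Write $i\in S\Leftrightarrow(\exists u)(\forall t)R(i,u,t)$ with $R$ recursive. To compute $\psi_{i,u}(x)$, run $\varphi_i(x)$ while searching for a $t$ with $\neg R(i,u,t)$. Output $0$ if the search succeeds first, and $\varphi_i(x)$ otherwise. Every $\psi_{i,u}$ is total, and every $\varphi_i$ with $i\in S$ is among them. ■

**Proposition 7** [CJSW04, proof of Theorem 27] *There is a name $\psi$ with values in $\mathrm{SEG}_{0,1}$ whose operator $\Psi$ maps rich classes to rich classes.*

PROOF. Claim 28 of [CJSW04] provides a recursive sequence of nonempty binary strings $\tau_0,\tau_1,\dots$ such that each $g\in\mathcal R_{0,1}$ equals $\tau_{f(0)}\tau_{f(1)}\cdots$ for a unique $f$. A program for $f$ is computable from one for $g$. Let $\psi(f[n])=\tau_{f(0)}\cdots\tau_{f(n-1)}$. A recursively enumerable class containing $\Psi(\mathcal C)$ may be assumed binary, and decoding it gives one containing $\mathcal C$. ■

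**Proposition 8** (a) [Zeu86,JSW01] $\mathbf{RobustEx}_0$ *consists of the finite classes.*

(b) [CJSW04, Corollary 68] $\mathcal C\in\mathbf{UniformRobustEx}_n$ *iff* $\mathrm{card}(\mathcal C)<2^{n+1}$.

**Proposition 9** *If $\mathcal S\in\mathbf{Ex}_0$ and $\mathcal F\subseteq\mathcal R$ is finite, then $\mathcal S\cup\mathcal F\in\mathbf{Ex}_1\cap\mathcal R\mathbf{Cons}\cap\mathbf{Confident}$.*

PROOF. Let **M** be a total $\mathbf{Ex}_0$-learner for $\mathcal S$. On input $\gamma$, conjecture the first member of $\mathcal F$ extending $\gamma$. If there is none, output the conjecture of **M**. If **M** has none, conjecture $\gamma0^\infty$. This witnesses $\mathcal R\mathbf{Cons}$.

For $\mathbf{Ex}_1$, output "?" until the input is long enough to distinguish the members of $\mathcal F$. Then proceed as before, but repeat the previous output in the third case. For **Confident**, also refuse any second mind change and replace "?" by $0$. ■

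## 3 Uniformly Robust Learning by Total Machines

A total learner cannot wait for a computation that may diverge. We therefore construct functions so that, at stage $s$, each has at most two possibilities for its first $s$ values. We first give the construction and two lemmas about it.

Fix a strictly increasing recursive function $h$. There are *workers* $k=0,1,\dots$, each carrying out one or more *runs*. A run of worker $k$ has a *round* $r$, a *task* $\langle k,r\rangle$, and a *stem* $\sigma\in\mathrm{SEG}_{0,1}$. Its two *candidates* are $\sigma0\cdot0^\infty$ and $\sigma1\cdot0^\infty$.

A run started in stage $s$ has round $0$ and stem $0^s$. It is *active* until it stops or is cancelled, and afterwards it keeps its last stem. To *move* to a candidate $d$ in stage $s$ is to replace the stem $\sigma$ by $d[\max(s,|\sigma|+1)]$.

At any moment, $X_v$ is the list consisting of Zero followed by all functions that have so far been candidates of a run while its task was less than $v$. New members are added at the end.

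**Stage $s$**

1. Each active run, with task $\langle k,r\rangle$ and stem $\sigma$, checks whether $\varphi_k(\langle r,\sigma\rangle)$ halts within $s$ steps.
   - If the value is $i\le1$, the run *advances*: it *releases* the candidate $\sigma i0^\infty$, moves to it, and enters round $r+1$.
   - If the value is at least $2$, the run releases both candidates and *stops*.
2. Start a run of worker $s$.
3. Repeat the following as long as possible, always making the least choice. Choose an active run with task $v=\langle k,r\rangle$, a candidate $d$ of it, and a pair $(e,c)$ not yet *served* by this run, such that
$$e<h(v),\qquad c\in X_v,\qquad \Theta_e(d[s])\not\sim\Theta_e(c[s]).$$
   The run moves to $d$ and has thereby served $(e,c)$. If $c=\mathrm{Zero}$ and $e<h(k)$, cancel every active run of a worker greater than $k$, and start a new run of each such worker.

**End stage $s$**

If a run advances infinitely often, the union of its stems is a member of $\mathcal R_{0,1}$, called its *limit*. Let $\mathcal C$ be the class of limits. Define
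$$\nu(0)=1,\qquad \nu(v+1)=\nu(v)+2\bigl(1+h(v)\nu(v)\bigr)\prod_{j<v}(h(j)+1).$$
Note that $\nu(v)$ depends only on $h(0),\dots,h(v-1)$.

**Lemma 10**

(a) *Each worker has finitely many runs, each run has finitely many stems in each round, $X_v$ never has more than $\nu(v)$ members, and every stage terminates.*

(b) *Let $f$ be the limit of a run, or a candidate of it at or after the end of stage $t$. If the run exists at the end of stage $t$, one of its candidates at that time extends $f[t]$. Otherwise $f[t]=0^t$.*

(c) *If $\varphi_k$ is total, the last run of worker $k$ stops or has a limit.*

(d) $\mathcal C\notin\mathbf{NUM}$.

PROOF. (a) A run of worker $j$ causes cancellations at most $h(j)$ times. By induction, worker $k$ has at most $\prod_{j<k}(h(j)+1)$ runs. Suppose $X_v$ never has more than $\nu(v)$ members. Then a run has at most $1+h(v)\nu(v)$ stems while its task is $v=\langle k,r\rangle$. Since $k\le v$, the bound for $X_{v+1}$ follows. Each stage involves finitely many tasks, so step 3 terminates.

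(b) The first move after stage $t$, if any, is to a candidate $d$ held at the end of that stage. All later stems extend $d[t]$. A run started after stage $t$ has a stem extending $0^t$.

(c) The last run is never cancelled. If it stayed active in one round forever, its stem would become fixed, and step 1 would apply.

(d) Let $g_0,g_1,\dots$ be a recursive enumeration of total functions. Choose $k$ with $\varphi_k(\langle r,\sigma\rangle)=1$ if $g_r(|\sigma|)=0$, and $0$ otherwise. The last run of worker $k$ has a limit, and the advance from round $r$ makes this limit differ from $g_r$. ■

Now fix a general recursive $\Theta$, a name $\theta$ of it, and an $\ell$ such that $\Theta$ has an index below $h(\ell)$.

For $m\in N$, let $s(m)$ be the least $s\ge m$ for which some $e<h(\ell)$ has the following property: for every binary $\xi$ of length $s$, the strings $\theta(\xi)$ and $\Theta_e(\xi)$ have length at least $m$ and agree on the first $m$ places. We call such an $e$ a *witness* for $m$; the operator $\Theta_e$ need not be general recursive. By König's Lemma, $s(m)$ exists. It is nondecreasing in $m$ and computable from $\ell$ and $\theta$.

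A binary function $d$ *fits* $\gamma$ iff $\gamma\subseteq\Theta(d)$. With $s=s(|\gamma|)$ and $e$ a witness for $|\gamma|$,
$$d\text{ fits }\gamma\iff\gamma\subseteq\theta(d[s])\iff\gamma\subseteq\Theta_e(d[s]).$$
When considering $\gamma$, we take tasks, candidates and lists at the end of stage $s(|\gamma|)$, unless stated otherwise.

Let $A(\gamma)$ be the set of active runs with a candidate that fits $\gamma$. Call $\gamma$ *secure* iff both candidates of some run in $A(\gamma)$ fit $\gamma$. Write $X^*=X_{\max(\ell-1,0)}$.

For a finite set $A$ of runs, compute $\chi_A(x)$ as follows. Search for the least $t$, and then the first run in $A$ existing at the end of stage $t$, such that $\theta(d[t])(x)$ is defined and has the same value for both of its candidates $d$ at that time. Output this value.

**Lemma 11** *Suppose Zero does not fit $\gamma$, and let $s=s(|\gamma|)$.*

(a) *Suppose a function fitting $\gamma$ is the limit of run $a$, or is a candidate of $a$ while $a$ is active at or after the end of stage $s$. Then $a\in A(\gamma)$. In particular, $\gamma\subseteq\gamma'$ implies $A(\gamma')\subseteq A(\gamma)$.*

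(b) *If a run in $A(\gamma)$ has task $v\ge\ell$ and some $c\in X_v$ fits $\gamma$, then $\gamma$ is secure.*

(c) *If no member of $X^*$ fits $\gamma$ and $\mathrm{card}(A(\gamma))\ge2$, then $\gamma$ is secure.*

(d) *If $\gamma$ is secure, then $\gamma\subseteq\chi_{A(\gamma)}$. If run $a$ has limit $f$, then $\chi_{\{a\}}=\Theta(f)$.*

(e) $\mathrm{card}(A(\gamma))\le\ell+1$.

PROOF. Let $e$ be a witness for $|\gamma|$.

(a) The function does not extend $0^s$, since Zero does not fit $\gamma$. Apply Lemma 10(b).

(b) We have $e<h(v)$. Suppose the run has not served $(e,c)$. Since step 3 has terminated, both candidates $d$ satisfy $\Theta_e(d[s])\sim\Theta_e(c[s])$. These strings have length at least $|\gamma|$, so both candidates fit $\gamma$.

Suppose instead that the run served $(e,c)$ in stage $t\le s$ by moving to $d_0$. Both present candidates extend $d_0[t]$, and one of them fits $\gamma$. Hence $\Theta_e(d_0[t])\sim\gamma$. This string is not a prefix of $\gamma$, because it conflicts with $\Theta_e(c[s])\supseteq\gamma$. So it extends $\gamma$, and both candidates fit.

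(c) Distinct active runs belong to distinct workers. Take two runs in $A(\gamma)$ with tasks $u<v$, and a fitting candidate $c$ of the first. Then $c\in X_{u+1}\subseteq X_v$. As $c\notin X^*$, we have $u\ge\ell-1$. Thus $v\ge\ell$, and (b) applies.

(d) If $\gamma$ is secure and $x<|\gamma|$, the search for $\chi_{A(\gamma)}(x)$ succeeds at some $t\le s$. The run it finds has, at stage $s$, a candidate $d$ fitting $\gamma$. By Lemma 10(b), the value found is $\theta(d[t])(x)=\gamma(x)$.

If $a$ has limit $f$, Lemma 10(b) likewise gives $\chi_{\{a\}}\subseteq\Theta(f)$. Every search succeeds, because the stems grow to $f$.

(e) It suffices to show that $A(\gamma)$ contains at most one run of a worker $k\ge\ell$. Consider such a run, with a fitting candidate $d$. Since $\Theta_e(d[s])\not\sim\Theta_e(0^s)$, it has served $(e,\mathrm{Zero})$, say in stage $t\le s$. Then $\Theta_e(d[t])\not\sim\Theta_e(0^t)$.

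The first difference between $\Theta_e(d[s])$ and $\Theta_e(0^s)$ therefore lies within $\Theta_e(0^t)$. It also lies within $\gamma$. Hence $\Theta_e(0^t)\not\sim\gamma$.

Since $e<h(k)$, serving the pair cancelled all active runs of greater workers. The presently active runs of these workers thus have stems extending $0^t$, and none of their candidates fits $\gamma$. ■

**Theorem 12** *Let $b$ be recursive, nondecreasing and unbounded, with $b(0)\ge1$. There are a rich class $\mathcal C\subseteq\mathcal R_{0,1}$, an effective sequence $(\mathbf L_\ell)$ of oracle learners, and a recursive $\lambda\le b$ such that the following holds. For every general recursive $\Theta_e$ and every name $\theta$ of it, $\mathbf L^\theta_{\lambda(e)}$ $\mathcal R\mathbf{Cons}$-identifies $\Theta_e(\mathcal C)$ and makes at most $b(e)$ mind changes on any input.*

PROOF. With $h(-1)=0$, let $h(v)$ be the least number greater than $h(v-1)$ such that
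$$b(h(v))\ge2\nu(v)+v.$$
Let $\mathcal C$ be the resulting class of limits, which is rich by Lemma 10(d). Let $\lambda(e)$ be the least $\ell$ with $e<h(\ell)$. All conjectures below are given by canonical programs.

**$\mathbf L^\theta_\ell(\gamma)$**

1. If some $c\in X^*$ fits $\gamma$, conjecture $\Theta(c)$ for the first such $c$.
2. Else, if $A(\gamma)\ne\emptyset$, conjecture $\chi_{A(\gamma)}$.
3. Else repeat the previous conjecture.

**End**

Let $\Theta=\Theta_e$ and $\ell=\lambda(e)$. The machine is total, because $s(m)$ is defined for all $m$.

For consistency, let $f$ be the limit of run $a$, and let $\gamma\subseteq\Theta(f)$. Step 1 is consistent. If it does not apply, then $a\in A(\gamma)$ by Lemma 11(a). By Lemma 11(c), either $A(\gamma)=\{a\}$ or $\gamma$ is secure. In both cases Lemma 11(d) gives consistency.

We count mind changes along an arbitrary input. Put $\nu^*=\nu(\max(\ell-1,0))$. The lengths at which step 1 selects a given $c$ form an interval. There are at most $\nu^*$ such intervals, and the first begins at $0$. Their endpoints account for at most $2\nu^*-1$ mind changes.

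Any other mind change replaces $A(\gamma)$ by a nonempty proper subset. By Lemma 11(a,e), this happens at most $\ell$ times. The total is at most $2\nu^*-1+\ell$.

For $\ell=0$, this is $1\le b(e)$. For $\ell\ge1$, we have $e\ge h(\ell-1)$ and hence
$$b(e)\ge2\nu(\ell-1)+\ell-1.$$
This proves the mind change bound and also $\lambda(e)\le b(e)$. Convergence and consistency give identification. ■

**Corollary 13** $\mathbf{UniformRobust}\mathcal R\mathbf{Cons}\not\subseteq\mathbf{NUM}$.

PROOF. Given $e$, use $\Theta_e$ itself as the oracle and $\lambda(e)$ as the advice. The s-m-n theorem turns the learner and its conjectures into ordinary programs. ■

Part (a) of the next theorem is the uniform version of [CJSW04, Theorem 49]. Part (b) shows that the inclusion $\mathbf{UniformRobustEx}\subseteq\mathbf{Cons}$ of [CJSW04, Theorem 23] depends on the order of presentation.

**Theorem 14** (a) $\mathbf{UniformRobust}\mathcal R\mathbf{Conf}\not\subseteq\mathcal R\mathbf{Cons}$.

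(b) $\mathbf{UniformRobust}\mathcal R\mathbf{Cons}\not\subseteq\mathbf{Cons}^{\mathrm{arb}}$.

PROOF. Use the construction with $h(v)=v+1$. Let $\mathcal D$ consist of the functions released by advancing, and $\mathcal D'$ of those released by stopping. For a general recursive $\Theta=\Theta_e$, take $\theta=\Theta_e$ and $\ell=e$. The following total machine is obtained effectively from $e$.

**$\mathbf M(\gamma)$**

1. If some $c\in X^*$ fits $\gamma$, conjecture $\Theta(c)$ for the first such $c$.
2. Else, if $\gamma$ is secure, conjecture $\chi_{A(\gamma)}$.
3. Else, if some $c$ released by the end of stage $s(|\gamma|)$ fits $\gamma$, conjecture $\Theta(c)$ for the first such $c$ released.
4. Else conjecture $\chi_{A(\gamma)}$.

**End**

Let $f\in\mathcal C\cup\mathcal D\cup\mathcal D'$ and $g=\Theta(f)$.

**Claim 15** **M** *is conforming on $g$. If $f\in\mathcal C\cup\mathcal D$, it is consistent on $g$.*

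PROOF. Steps 1–3 are consistent. Suppose step 4 applies to $\gamma\subseteq g$. Then $f$ is the limit of a run $a$, or is released by a run $a$ in a stage $u>s(|\gamma|)$. Lemma 11(a,c) gives $A(\gamma)=\{a\}$. If $f$ is the limit, then $\chi_{\{a\}}=g$.

Suppose $f$ is released in stage $u$. By Lemma 10(b), any value of $\chi_{\{a\}}$ found at a stage before $u$ agrees with $g$. If $a$ advances in stage $u$, both its candidates then extend $f[u]$, so $\gamma\subseteq\chi_{\{a\}}$. If it stops, $f$ remains a candidate forever, so $\chi_{\{a\}}\subseteq g$. □

**Claim 16** **M** **Ex**-*identifies $g$.*

PROOF. If $g=\Theta(c)$ for some $c$ that ever enters $X^*$, step 1 converges correctly. Otherwise, fix $\gamma_0\subseteq g$ from which on step 1 fails and $A(\gamma)$ has a constant value $A$. Put $s_0=s(|\gamma_0|)$. By Lemma 11(a), any function fitting $\gamma_0$ that is released after stage $s_0$ is released by a run in $A$.

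*Case 1:* Almost all $\gamma\subseteq g$ are secure. Then **M** converges to $\chi_A$, which is correct by Lemma 11(d). This case covers $\mathrm{card}(A)\ge2$.

*Case 2:* $A=\{a\}$, and $a$ has a limit $f'$. Its stems grow to $f'$, and it has a fitting candidate for every long $\gamma\subseteq g$. Hence $g=\Theta(f')=\chi_A$.

Eventually the task $v$ of $a$ is at least $\ell$ and exceeds every task held by any run up to stage $s_0$. Then every released function that fits $\gamma$ belongs to $X_v$. By Lemma 11(b), step 3 no longer produces the output. So **M** converges to $\chi_A$.

*Case 3:* Neither case holds. Then $A$ is empty, or consists of one run with an eventually fixed stem. Since $\gamma$ is insecure infinitely often, it is insecure from some point on. Only finitely many released functions fit $\gamma_0$. The function $f$ is among them, since a run with limit $f$ would belong to $A$. So step 3 converges correctly. □

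For (a), it remains to show that $\mathcal C\cup\mathcal D\cup\mathcal D'\notin\mathcal R\mathbf{Cons}$. Given a total $\mathbf M'$, choose $k$ as follows. If $\mathbf M'(\sigma0)=\mathbf M'(\sigma1)$, then $\varphi_k(\langle r,\sigma\rangle)=2$. Otherwise it is the least $i\le1$ with $\mathbf M'(\sigma i)\ne\mathbf M'(\sigma)$.

Apply Lemma 10(c). If the last run of worker $k$ stops, $\mathbf M'$ is inconsistent on one of the two functions then released. If the run has a limit, $\mathbf M'$ diverges on it.

For (b), suppose $\mathbf M'$ witnesses $\mathcal C\cup\mathcal D\in\mathbf{Cons}^{\mathrm{arb}}$. The members of $\mathcal D$ are effectively enumerated in the form $c=\rho0^\infty$. For each of them and each finite sequence $T$ of pairs from its graph, define
$$H_{c,T}(x)=\begin{cases}1,&\text{if }x\ge|\rho|\text{ and }\mathbf M'(T\cdot(x,0))\ne\mathbf M'(T);\\0,&\text{otherwise.}\end{cases}$$
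Only data from $c$ are submitted to $\mathbf M'$. So these functions are total and form a recursively enumerable class.

Each $f\in\mathcal C$ has a finite sequence $T$ of data after which no further data from $f$ cause a mind change, since otherwise $\mathbf M'$ would diverge on some listing [BB75]. The functions released by the run of $f$ agree with $f$ on arbitrarily long initial segments. Hence $T$ also comes from some $c=\rho0^\infty\in\mathcal D$.

Let $x\ge|\rho|$. If $f(x)=0$, then $H_{c,T}(x)=0$ by the choice of $T$. If $f(x)=1$, then $\mathbf M'(T)=\mathbf M'(T\cdot(x,1))$, and consistency gives $H_{c,T}(x)=1$. Thus $f$ is a finite variant of $H_{c,T}$. This puts $\mathcal C$ in **NUM**, contrary to Lemma 10(d). ■

## 4 Rich and Poor Learning with Advice

We now show that the advice in Theorem 12 cannot be bounded. Against each machine we use two functions from the class. As long as the operator keeps their images equal, we force mind changes. We separate the images only where the machine gives both the same conjecture. The main difficulty is that an unsuccessful machine need not answer at all.

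A *binary name* is defined like a name, but maps $\mathrm{SEG}_{0,1}$ to $\mathrm{SEG}_{0,1}$. A binary name $\theta$, with operator $\Theta$, *defeats* **L** *on* $\mathcal C$ iff one of the following holds.

- $\mathbf L^\theta$ is not total.
- $\mathbf L^\theta$ changes its mind infinitely often on a member of $\Theta(\mathcal C)$.
- $\mathbf L^\theta(\tau0)=\mathbf L^\theta(\tau1)$ for some $\tau$ such that both $\tau0$ and $\tau1$ have extensions in $\Theta(\mathcal C)$.

Each alternative excludes $\mathcal R\mathbf{Cons}$-identification of $\Theta(\mathcal C)$.

**Lemma 17** *For every rich $\mathcal C\subseteq\mathcal R_{0,1}$ and all oracle learners $\mathbf L_1,\dots,\mathbf L_q$, some binary name defeats all of them on $\mathcal C$.*

PROOF. We use induction on $q$, for all classes at once. The case $q=0$ is trivial. Let $q\ge1$.

A *condition of height* $n$ is a monotone map $\pi$ from the binary strings of length at most $n$ to $\mathrm{SEG}_{0,1}$. For a set $W$ of strings, $[W]$ is the set of binary functions with a prefix in $W$, and $[\mu]=[\{\mu\}]$.

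A *test* is a tuple $Q=(i,\pi,W,\sigma,\sigma')$ such that:

- $1\le i\le q$, and $\pi$ is a condition, say of height $n$;
- $W$ is a set of at most $2q$ binary strings of length $n$;
- $\sigma,\sigma'$ are distinct members of $W$ with $\pi(\sigma)=\pi(\sigma')$.

We call $n$ the height of $W$ and write $\tau=\pi(\sigma)$.

Given $x,y$, put $n'=\max(n,x,y)+1$. A binary name, or a condition of height at least $n'$, *poses* $(Q,x,y)$ iff it extends $\pi$ and, at each $\xi$ in its domain extending a member of $W$, takes the value
$$\begin{cases}\pi(\xi[n]),&\text{if }|\xi|<n';\\ \pi(\xi[n])\cdot a\cdot0^{|\xi|-n'},&\text{if }|\xi|\ge n'.\end{cases}$$
Here $a=\xi(x)$ if $\sigma\subseteq\xi$, $a=\xi(y)$ if $\sigma'\subseteq\xi$, and $a=0$ otherwise.

An *answer* to $(Q,x,y)$ is a condition $\pi'$ posing it such that $\mathbf L_i^{\pi'}$ halts on $\tau$, $\tau0$ and $\tau1$, with all queries in the domain of $\pi'$. Call $W$ *blocked* iff some $(Q,x,y)$ whose test uses $W$ has no answer. Being blocked is a $\Sigma_2$ property.

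*Case 1:* $\mathcal C-[W]$ is rich for some blocked $W$.

Fix a corresponding $(Q,x,y)$ without an answer. Choose $\mu\notin W$ of length $n$ such that $\mathcal C\cap[\mu]$ is rich. Then $\mathcal C'=\{f\mid\mu f\in\mathcal C\}$ is rich.

To each binary name $\theta'$, assign the binary name $\theta$ that poses $(Q,x,y)$ and satisfies, for nonempty $\xi$,
$$\theta(\mu\xi)=\pi(\mu)\theta'(\xi),\qquad \theta(\mu'\xi)=\pi(\mu')0^{|\xi|},$$
where $\mu'$ ranges over the strings of length $n$ outside $W\cup\{\mu\}$. The machine $\mathbf L_i^\theta$ is not total, since otherwise a finite part of $\theta$ would be an answer.

For $j\ne i$, the map $\gamma\mapsto\mathbf L_j^\theta(\pi(\mu)\gamma)$ is an oracle learner with oracle $\theta'$. By induction, some $\theta'$ defeats these $q-1$ learners on $\mathcal C'$. The corresponding $\theta$ defeats all $q$ learners on $\mathcal C$.

*Case 2:* $\mathcal C-[W]\in\mathbf{NUM}$ for every blocked $W$.

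**Claim 18** *There is a $\Sigma_2$ set $Z$ of binary strings, closed under extensions, such that no blocked set is contained in $Z$ and all but finitely many binary functions have a prefix in $Z$.*

PROOF. If the blocked sets have bounded height, let $Z$ consist of all sufficiently long strings. Otherwise let
$$Z=\{\mu\mid [\mu]\cap[W]=\emptyset\text{ for some blocked }W\}.$$
This set is $\Sigma_2$ and closed under extensions. A function without a prefix in $Z$ lies in $[W]$ for every blocked $W$. These sets have at most $2q$ members and arbitrarily large height, so there are at most $2q$ such functions.

Since **NUM** is closed under finite unions, there is a binary $z$, not necessarily recursive, such that $\mathcal C\cap[z[n]]$ is rich for every $n$. By the hypothesis of Case 2, every blocked set contains a prefix of $z$. Consequently no prefix of $z$ lies in $Z$, and no blocked set is contained in $Z$. □

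Call a test *good* iff its set $W$ is contained in $Z$. The good tests form a $\Sigma_2$ set. For good $Q$ and any $x,y$, a fixed effective search finds an answer $\pi_{Q,x,y}$. Using this answer as the oracle, put
$$K(Q,x,y)=\{a\le1\mid\mathbf L_i(\tau a)=\mathbf L_i(\tau)\}.$$
Let $F_{Q,y}(x)=0$ if $0\in K(Q,x,y)$, and $F_{Q,y}(x)=1$ otherwise. Checking both values of a bit $a$ gives
$$a\ne F_{Q,y}(x)\ \Longrightarrow\ a\notin K(Q,x,y)\ \text{ or }\ K(Q,x,y)=\{0,1\}.\tag{1}$$

By Proposition 6, the functions $F_{Q,y}$ with $Q$ good form a class in **NUM**. Infinitely many members of $\mathcal C$ lie outside it. Choose distinct such members $f_1,\dots,f_q$, each with a prefix in $Z$.

For a good test $Q$ with first component $i$, let $x(Q,y)$ be the least $x$ with $f_i(x)\ne F_{Q,y}(x)$. For this $x$, define
$$G_Q(y)=\begin{cases}f_i(x),&\text{if }K(Q,x,y)=\{0,1\};\\1-f_i(x),&\text{otherwise.}\end{cases}$$
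Each $G_Q$ with $Q$ good is total, and a program for it is computable from $Q$. Apply Proposition 6 again. We obtain $f'_1,\dots,f'_q\in\mathcal C$, each with a prefix in $Z$ and different from all these $G_Q$, such that the $2q$ chosen functions are distinct.

We build an increasing sequence of conditions. Begin with the constant condition $\Lambda$, at a height where the chosen functions have distinct prefixes, all in $Z$. Initially every $i$ is *unfinished*. For the current condition $\pi$, of height $n$, we maintain
$$\pi(f_i[n])=\pi(f'_i[n])\quad\text{for every unfinished }i.\tag{2}$$

Visit $i=1,\dots,q$ cyclically. If $i$ is unfinished, let $W$ consist of the prefixes of length $n$ of the $2q$ chosen functions. Then $Q=(i,\pi,W,f_i[n],f'_i[n])$ is a good test. Find $y$ with $f'_i(y)\ne G_Q(y)$, put $x=x(Q,y)$, and replace $\pi$ by $\pi_{Q,x,y}$.

The images of $f_i$ and $f'_i$ now extend $\tau f_i(x)$ and $\tau f'_i(y)$, respectively. Property (2) is preserved for all other indices. There are two possibilities.

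- $K(Q,x,y)=\{0,1\}$. Then $f'_i(y)\ne f_i(x)$, while $\mathbf L_i(\tau0)=\mathbf L_i(\tau1)$. Every binary name extending the new condition defeats $\mathbf L_i$. Declare $i$ finished.
- $K(Q,x,y)\ne\{0,1\}$. Then $f'_i(y)=f_i(x)$, so (2) is preserved for $i$. By (1), $\mathbf L_i$ changes its mind between $\tau$ and $\tau f_i(x)$.

End every visit, also to a finished index, by adding one level with $\pi(\xi a)=\pi(\xi)0$ for $a\le1$.

The construction is effective in programs for the $2q$ chosen functions. Its union $\theta$ is therefore recursive, and the added levels make it a binary name. If $i$ is never finished, $\mathbf L_i^\theta$ changes its mind infinitely often on $\Theta(f_i)$. Thus $\theta$ defeats all $q$ learners. ■

**Theorem 19** *For $\mathcal C\subseteq\mathcal R$, the following are equivalent.*

(a) *There are finitely many oracle learners such that, for every general recursive $\Theta$ and every name $\theta$ of it, one of them $\mathcal R\mathbf{Cons}$-identifies $\Theta(\mathcal C)$ with oracle $\theta$.*

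(b) $\mathcal C\in\mathbf{NUM}$.

PROOF. Suppose $\mathcal C\subseteq\{g_0,g_1,\dots\}$ for a recursive enumeration of total functions. On input $\gamma$, conjecture $\Theta(g_j)$ for the least $j\le|\gamma|$ with $\gamma\subseteq\Theta(g_j)$. If there is none, conjecture $\gamma0^\infty$. This single oracle learner witnesses (a).

Conversely, let $\mathcal C$ be rich and let $\mathbf L_1,\dots,\mathbf L_q$ be given. Take $\psi$ and $\Psi$ from Proposition 7. For a binary name $\theta$, the composition $\theta\circ\psi$ is a name, and $\mathbf L_i^{\theta\circ\psi}$ can be viewed as a learner with oracle $\theta$. Lemma 17 gives a $\theta$ defeating all these learners on $\Psi(\mathcal C)$. Hence all of $\mathbf L_1,\dots,\mathbf L_q$ fail for the name $\theta\circ\psi$. ■

**Corollary 20** *Let $b$ be recursive and nondecreasing, with $b(0)\ge1$. The following are equivalent.*

(a) *$b$ is unbounded.*

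(b) *Some rich class is $\mathcal R\mathbf{Cons}$-learnable with advice $b$.*

(c) *Some rich class is in $\mathbf{UniformRobust}\mathcal R\mathbf{Cons}$, with at most $b(e)$ mind changes for the operator $\Theta_e$.*

PROOF. Theorem 12 and the proof of Corollary 13 show that (a) implies (b) and (c). If $b$ is bounded, Theorem 19 refutes (b), and Proposition 8(b) refutes (c). ■

Totality cannot be dropped from Theorem 19. This is implicit in [CJSW04, Theorem 35], whose proof also notes that the following class is rich.

**Proposition 21** *Let $\mathcal S=\{\varphi_k\in\mathcal R\mid0^k1\subseteq\varphi_k\}$. A single oracle learner* **Cons**-*identifies $\Theta(\mathcal S)$ from every name $\theta$ of every general recursive $\Theta$.*

PROOF. On $\gamma\subseteq\Theta(\mathrm{Zero})$, conjecture $\Theta(\mathrm{Zero})$. Otherwise take the least $n$ with $\theta(0^n)\not\sim\gamma$. Let $\sigma_{k,s}$ be the initial segment of $\varphi_k$ computed in $s$ steps. Search for the least $s$ such that $\gamma\subseteq\theta(\sigma_{k,s})$ for some $k<n$. Put $A=\{k<n\mid\theta(\sigma_{k,s})\sim\gamma\}$.

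Conjecture the function that on $x$ returns the first defined value $\theta(\sigma_{k,t})(x)$ with $k\in A$, in order of $t$. On members of $\Theta(\mathcal S)$, the search for $s$ succeeds, the conjectures are consistent, and $A$ can only shrink. ■

## 5 One Mind Change versus Uniformly Robust Learning

The class of Theorem 12 needs very little information about the operator. We now construct robustly learnable classes for which the size of a learner exceeds any prescribed function of the operator's index infinitely often.

A function is *ternary* iff its values lie in $\{0,1,2\}$. Let
$$\mathcal U=\{\rho\cdot2\cdot\varphi_{|\rho|}\mid\rho\in\mathrm{SEG}_{0,1},\ \varphi_{|\rho|}\in\mathcal R_{0,1}\}.$$
Let $\Delta$ be the general recursive operator that deletes the first $2$, if there is one. For $f\in\mathcal R_{0,1}$, the recursion theorem gives an $n$ with $\varphi_n(x)=f(n+x)$ for all $x$. Hence $\Delta(\mathcal U)=\mathcal R_{0,1}$.

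An *embedding* is a general recursive operator that maps the ternary functions one-one to ternary functions. We define embeddings on ternary functions only, reading larger values as $2$.

**Proposition 22** *For every embedding $E$ there is a general recursive $E^-$ with $E^-(E(f))=f$ for all ternary $f$.*

PROOF. By compactness, the prefixes of the images of ternary functions form a recursive tree without dead ends. Follow the input while it stays in this tree, and continue leftmost if it leaves. The resulting branch is $E(f)$ for a unique ternary $f$.

To compute $f[n]$, find a length at least $n$ at which all ternary strings whose images are compatible with this branch agree on the first $n$ places. Such a length exists by compactness and injectivity. ■

**Lemma 23** *For every general recursive $\Theta$ there is an embedding $E$ with $E(\mathcal U)\subseteq\mathcal U$ and $\Theta(E(\mathcal U))\in\mathbf{Ex}_0$.*

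PROOF. Fix a name $\theta$ of $\Theta$. For binary $\rho$, we shall effectively define a binary string $t(\rho)$ and a ternary string $u(\rho)$ such that:

(i) $t(\rho0)$, $t(\rho1)$ and $u(\rho)$ are pairwise incompatible extensions of $t(\rho)$;

(ii) $u(\rho)\varphi_{|\rho|}\in\mathcal U$ whenever $\varphi_{|\rho|}\in\mathcal R_{0,1}$.

Put $E(f)=\bigcup_nt(f[n])$ for binary $f$, and $E(\rho2f)=u(\rho)f$ for ternary $f$. Then $E$ is an embedding with $E(\mathcal U)\subseteq\mathcal U$.

We shall ensure that either $\Theta(E(\mathcal U))$ is a singleton, or the strings $\theta(u(\rho))$ are pairwise incompatible. In the latter case, an $\mathbf{Ex}_0$-learner waits until some $\theta(u(\rho))$ is a prefix of its input and then conjectures $\Theta(u(\rho)\varphi_{|\rho|})$.

*Case 1:* Every binary string has two binary extensions with incompatible $\theta$-images.

Let $t(\Lambda)=\Lambda$. By splitting twice, find binary extensions $t(\rho0),t(\rho1),\alpha$ of $t(\rho)$ with pairwise incompatible images. By padding, find $n\ge|\alpha|$ with $\varphi_n=\varphi_{|\rho|}$. Put $u(\rho)=\alpha0^{n-|\alpha|}2$. Then (i) and (ii) hold, and the strings $\theta(u(\rho))$ are pairwise incompatible.

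*Case 2:* Some binary $\alpha_0$ has no such extensions.

Put $z=\Theta(\alpha_00^\infty)$. Then $z$ is recursive, and $\theta(\alpha)\subseteq z$ for all binary $\alpha\supseteq\alpha_0$.

By the parameterized recursion theorem and padding, we can compute from a binary $\alpha$ and numbers $j,k$ a program $n\ge|\alpha|$ with the following behavior. Write
$$\beta=\beta(\alpha,j,k)=\alpha0^{n-|\alpha|}2.$$
Suppose that program $n$ has so far output $\varphi_k[x]$, beginning with $x=0$. If $\theta(\beta\varphi_k[x])\not\sim z$, it *switches* and continues with $\varphi_j(0),\varphi_j(1),\dots$. Otherwise it computes $\varphi_k(x)$. If this value is $0$ or $1$, it outputs the value and repeats; if not, it diverges.

The set of triples $(\alpha,j,k)$ that switch is recursively enumerable. We use two consequences of the definition.

- If the triple switches at $x$, then $w=\beta\varphi_k[x]$ satisfies $\theta(w)\not\sim z$, and $w\varphi_j\in\mathcal U$ whenever $\varphi_j\in\mathcal R_{0,1}$.
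- If it does not switch and $\varphi_k\in\mathcal R_{0,1}$, then $\beta\varphi_k\in\mathcal U$ and $\Theta(\beta\varphi_k)=z$.

Let $\hat\rho$ be $\rho$ with each bit doubled.

*Case 2.1:* There are a binary $\alpha_1\supseteq\alpha_0$ and a $j$ such that no triple $(\alpha,j,k)$ with $\alpha\supseteq\alpha_1$ switches.

Put $t(\rho)=\alpha_1\hat\rho$ and $u(\rho)=\beta(t(\rho)01,j,|\rho|)$. Then (i) and (ii) hold, and $\Theta(E(\mathcal U))=\{z\}$.

*Case 2.2:* Not Case 2.1.

Put $t(\rho)=\alpha_0\hat\rho$, and treat the strings $\rho$ one after another. Choose $m$ such that $\theta(t(\rho)010^m)$ is at least as long as every previously defined $\theta(u(\rho'))$. Search for a switching triple $(\alpha,|\rho|,k)$ with $\alpha\supseteq t(\rho)010^m$. One exists by the hypothesis of this case. Let $u(\rho)$ be its string $w$.

Conditions (i) and (ii) hold. Each earlier $\theta(u(\rho'))$ conflicts with $z$, whereas $\theta(u(\rho))$ agrees with $z$ over at least the same length. So these strings are pairwise incompatible. ■

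**Theorem 24** *There is a sequence $\Gamma_0,\Gamma_1,\dots$ of general recursive operators with the following property. For all finite sets $\mathcal F_0,\mathcal F_1,\ldots\subseteq\mathcal R_{0,1}$ there is a class $\mathcal C\subseteq\mathcal R_{0,1}$ such that $\mathcal F_k\subseteq\Gamma_k(\mathcal C)$ for all $k$, and*
$$\mathcal C\in\mathbf{RobustEx}_1\cap\mathbf{Robust}\mathcal R\mathbf{Cons}\cap\mathbf{RobustConfident}.$$

PROOF. List the general recursive operators, non-effectively, as $\Omega_0,\Omega_1,\dots$. Let $E_0$ be the embedding that codes each ternary symbol by two bits. Given $E_k$, apply Lemma 23 to $\Omega_k\circ E_k$ to obtain $E$, and put $E_{k+1}=E_k\circ E$.

The classes $\mathcal U_k=E_k(\mathcal U)$ form a descending chain in $\mathcal R_{0,1}$, and $\Omega_k(\mathcal U_{k+1})\in\mathbf{Ex}_0$. Let $\Gamma_k=\Delta\circ E_k^-$. Then $\Gamma_k(\mathcal U_k)=\mathcal R_{0,1}$.

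Given the sets $\mathcal F_k$, choose finite $\mathcal C_k\subseteq\mathcal U_k$ with $\Gamma_k(\mathcal C_k)=\mathcal F_k$. Let $\mathcal C=\bigcup_k\mathcal C_k$. For each $k$, all but finitely many members of $\mathcal C$ lie in $\mathcal U_{k+1}$. So $\Omega_k(\mathcal C)$ is the union of a finite class and a class in $\mathbf{Ex}_0$. Apply Proposition 9. ■

In the next corollary, a criterion **J** is an arbitrary assignment of a class $\mathbf J(\mathbf M_i)\subseteq\mathcal R$ to each machine. The hypothesis holds, for example, for **Bc**, and for finite teams of **Bc**-learners coded as single machines [Smi82].

**Corollary 25** *Suppose no machine* **J**-*identifies $\mathcal R_{0,1}$. For every function $B:N\to N$ there is a class $\mathcal C$, robustly learnable as in Theorem 24, with the following property. For infinitely many $e$, the operator $\Theta_e$ is general recursive and no $\mathbf M_i$ with $i\le B(e)$* **J**-*identifies $\Theta_e(\mathcal C)$. In particular,*
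$$\mathbf{RobustEx}_1\cap\mathbf{Robust}\mathcal R\mathbf{Cons}\cap\mathbf{RobustConfident}\not\subseteq\mathbf{UniformRobustJ}.$$

PROOF. Let $e_k$ be an index of $\Gamma_k$. For each $i\le B(e_k)$, put a member of $\mathcal R_{0,1}-\mathbf J(\mathbf M_i)$ into $\mathcal F_k$. Apply Theorem 24.

A fixed operator maps almost all $\mathcal U_k$ to classes in $\mathbf{Ex}_0$, whereas $\Gamma_k(\mathcal U_k)=\mathcal R_{0,1}$. So there are infinitely many distinct $e_k$. For the last assertion, let $B$ dominate all recursive functions. ■

This strengthens Theorems 58 and 75 of [CJSW04]. By Proposition 8(a), $\mathbf{Ex}_1$ cannot be replaced by $\mathbf{Ex}_0$.

Theorem 24 also shows that Bārzdiņš' conjecture cannot be repaired by replacing the recursively enumerable classes with another countable list of robustly learnable classes.

**Corollary 26** *For all $\mathcal S_0,\mathcal S_1,\ldots\in\mathbf{RobustBc}$, some class in $\mathbf{RobustEx}_1$ is contained in no $\mathcal S_k$.*

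PROOF. Since $\mathcal R_{0,1}\notin\mathbf{Bc}$, we may choose $f_k\in\mathcal R_{0,1}-\Gamma_k(\mathcal S_k)$. Apply Theorem 24 with $\mathcal F_k=\{f_k\}$. ■

## 6 Conclusion

Total consistent learning remains robustly rich when the learner must be computed from the operator. For learners with oracle access to the operator, the border between rich and poor lies exactly between bounded and unbounded advice. Without uniformity, one mind change already permits classes whose learners exceed any prescribed size bound infinitely often.

The proof of Lemma 17 uses the fact that a consistent conjecture cannot serve two incompatible inputs. A conforming conjecture can. We leave open whether Theorem 19 holds with $\mathcal R\mathbf{Conf}$ in place of $\mathcal R\mathbf{Cons}$.
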